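\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\U}{\mathtt{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}

\begin{document}

\title{Interactive Capacity of Two-Way Communication\\ with Energy Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Codes for energy-constrained channels shape the transmitted sequence, and shaping presumes that the data are known in advance. This is not so in a conversation, where each message depends on the earlier replies. This paper considers the noiseless binary two-way channel of Popovski and Simeone, in which two nodes share $\U$ energy units and every ``1'' carries a unit to the other side. The nodes simulate, with common randomness and vanishing error probability, an arbitrary conversation with $b$ bits per round in each direction. For all $\U$ and $b$, the gap between the best sum-rate and 2 bits per channel use is shown to be
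\[
\frac{1}{\U^{2}}+\frac{1}{\U\min\{b,\sqrt{b\log(2+\U^{2}/b)}\}}
\]
within absolute constant factors. The gap is thus of order $1/\U$ for bit-by-bit conversations, against $1/\U^2$ for independent messages. The converse covers all adaptive codes. It shows that the distance of the channel symbols from fair coin flips is at most linear in the redundancy of the simulation, where entropy alone gives a square root. For $b=1$, it follows that bit stuffing attains the optimal gap, within an absolute constant factor, on every noiseless binary two-way channel constrained by a finite communicating state known to both nodes. This class includes batteries with harvesting losses and replenishments.
\end{abstract}

\section{Introduction}

Coding for energy-constrained links usually takes for granted that the sender knows its data ahead of time. This is what allows it to map a long block of data onto a codeword with a convenient energy profile. Many exchanges are not of this kind. An RFID reader that isolates one tag among many chooses each query according to the previous replies, and the same is true of two devices that jointly compute a function of their inputs. In such a \emph{conversation}, most of the data to be sent later have not yet been determined.

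The simplest setting in which to examine this issue is the two-way channel \cite{Shannon} with energy exchange introduced by Popovski and Simeone \cite{PS}. Two nodes are joined by a noiseless binary link in each direction and share $\U$ energy units. Sending a ``1'' moves one unit to the other node, and a node with no energy can only send a ``0''. The design principle put forward in \cite{PS} is that a node should favor ``1'' when it is rich in energy and ``0'' when it is poor.

The benefit of this principle is easy to estimate. With equiprobable symbols the energy performs a random walk, and one of the batteries is empty for a fraction $1/\U$ of the time. A bias of order $1/\U$ suffices to keep the walk away from the boundaries, and a bias $\theta$ costs only of order $\theta^2$ bits per symbol. Shaping therefore reduces the rate loss from order $1/\U$ to order $1/\U^2$. In a bit-by-bit conversation, however, a node holds just one bit that it is sure to need. It may still try to shape its signal by mixing in answers to possible future questions, by postponing bits, or by guessing and later retracting. This paper determines how much can be gained by all such devices.

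\subsection{Contributions and Related Work}

We allow common randomness and a vanishing probability of error, and obtain three results.
\begin{itemize}
\item We determine the rate loss of the channel of \cite{PS} within absolute constant factors, for every number $\U$ of energy units and every message length $b$ (Theorem~\ref{thm:main}). The loss is of order $1/\U$ for $b=1$. It is of order $1/\U^2$ if and only if $b$ is at least of order $\U^2$.
\item We prove that any simulation of a uniformly random conversation over noiseless binary links produces channel symbols whose total variation distance from uniform, summed over blocks of $b$ channel uses, is at most \emph{linear} in the redundancy (Proposition~\ref{prop:rigid}). This statement does not involve any particular input constraint.
\item For $b=1$ and noiseless links, we deduce that a linear program gives the rate loss, within an absolute constant factor, under any finite communicating state constraint whose state is known to both nodes (Proposition~\ref{prop:lp}).
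\end{itemize}

The bounds of \cite{PS} were extended to losses and replenishments in \cite{PFS}; see also the survey \cite{Survey}. These works treat independent messages. The order $1/\U^2$ for messages is familiar from codes with a bounded running digital sum \cite{Chien}. Our achievable schemes are built from classical tools of that area, namely scrambling, polarity switching \cite{Immink} and bit stuffing \cite{BW}.

The simulation of conversations was introduced by Schulman \cite{Schulman} for noisy channels. Kol and Raz \cite{KR} separated interactive capacity from Shannon capacity for the binary symmetric channel with small crossover probability $\epsilon$, under a predetermined order of speakers. Haeupler \cite{Haeupler} achieved a loss $O(\sqrt\epsilon)$ and conjectured that it is optimal. Haeupler and Velingker \cite{HV} showed that long messages restore the non-interactive order of the loss. Further bounds appear in \cite{BKOS}, and a model with adjustable transmission power is studied in \cite{BM}. We take from \cite{KR} the use of a random protocol tree and the idea that information about a branch that is not followed is wasted. In all these works the loss is caused by noise. To our knowledge, the loss caused by an input constraint on a noiseless channel has not been determined before.

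\emph{Notation}: $[m,n]=\{m,\ldots,n\}$; $\log$ has base 2; $H(p)$ is the binary entropy function. For a law $P$ on a finite set, $\delta(P)$ and $K(P)$ are its total variation distance and its relative entropy from the uniform law, so that $\delta(P)\le\sqrt{K(P)}$ by Pinsker's inequality. We write $f\lesssim g$ or $f=O(g)$ if $f\le Cg$ for an \emph{absolute} constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

\section{System Model}

At channel use $t\in[1,N]$, Node 1 sends $X_t\in\{0,1\}$ and Node 2 sends $Y_t\in\{0,1\}$. Both nodes then know $Z_t=(X_t,Y_t)$. After channel use $t$, Node 1 holds
\begin{equation}
u_t=u_{t-1}-X_t+Y_t
\end{equation}
energy units and Node 2 holds $\U-u_t$. The initial state $u_0\in[0,\U]$ is known to both. The energy constraint is that $X_t=0$ if $u_{t-1}=0$, and $Y_t=0$ if $u_{t-1}=\U$.

A conversation has $n$ rounds. In each round the nodes simultaneously exchange one \emph{letter} each from $\mathcal A=\{0,1\}^b$. The possible histories are the vertices of a tree of depth $n$, in which the children of $v$ are $vxy$ with $x,y\in\mathcal A$. Node 1 privately holds a table $F$ that assigns a letter to every non-leaf vertex, and Node 2 holds a table $G$ of the same kind. The \emph{transcript} $S=(S_1,\ldots,S_n)$ is given by
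\begin{equation}
S_i=\big(F(S^{i-1}),G(S^{i-1})\big).
\end{equation}
For $b=1$, these are all the deterministic protocols that can be run over the two-way channel when energy is unlimited.

A \emph{code} uses a common random variable $\Omega$, independent of the tables. The symbol $X_t$ is a function of $(F,\Omega,Z^{t-1})$, the symbol $Y_t$ is a function of $(G,\Omega,Z^{t-1})$, and the energy constraint always holds. No other structure is imposed. At the end, each node estimates $S$ from its table, $\Omega$ and $Z^N$. The probability of error $\epsilon$ is the maximum, over the tables, of the probability that either estimate is wrong.

A sum-rate $R$ is achievable if there are codes with $n\to\infty$, $\epsilon\to0$ and $\liminf 2bn/N\ge R$. The \emph{interactive capacity} $C(\U,b)$ is the supremum of these rates, and $2-C(\U,b)$ is the \emph{rate loss}. Throughout, we set
\begin{equation}
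L=\min\Big\{b,\ \sqrt{b\log(2+\U^2/b)}\Big\}.
\end{equation}

\section{Achievable Rates}

We begin with $b=1$ and then turn to longer letters. In both cases the nodes \emph{mask} their letters by adding fresh common random bits modulo 2. The masked letters are then independent and uniform, whatever the tables are.

\subsection{$b=1$ Bit per Round}

Let $\U\ge2$. When both nodes have energy, they send their masked bits and complete a round. When one battery is empty, the conversation pauses for one channel use, in which the other node sends a ``1''. We call such a channel use \emph{stuffed}.

The state is a birth-death chain. Its stationary law is uniform on $[1,\U-1]$ and is four times smaller at $0$ and $\U$. A fraction $1/(2\U-1)$ of the channel uses is therefore stuffed, and
\begin{equation}
C(\U,1)\ge 2-\frac{2}{2\U-1}.\label{eq:stuff}
\end{equation}

\subsection{$b>1$ Bits per Round}

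With longer letters, a node can reverse the energy flow caused by a letter by sending its complement, followed by a flag. This is most efficient when done only for unusually unbalanced letters. One flag then moves about $L$ energy units, instead of the one unit moved by a stuffed channel use.

\begin{prop}\label{prop:ach}
For all $\U\ge1$ and $b\ge1$,
\begin{equation}
2-C(\U,b)\lesssim \frac1{\U^2}+\frac1{\U L}.
\end{equation}
\end{prop}

\noindent The proof is given in Appendix~\ref{app:ach}.

\section{Outer Bounds}

For the converse, let $F$ and $G$ be independent and uniform. For a deterministic code, define the \emph{redundancy}
\begin{equation}
r=2N-I(S;Z^N).
\end{equation}
For a randomized code, $r$ is a function of $\Omega$. Given $(\Omega,Z^N)$ the two tables are independent, because the set of pairs $(F,G)$ that produce a given channel sequence is a product set. The two estimates of $S$ are then independent as well. Hence the first estimate differs from its conditionally most likely value with probability no larger than that with which it differs from the second. It follows that $S$ can be guessed from $(\Omega,Z^N)$ with error at most $2\epsilon$. By Fano's inequality, $\E r\le 2N-2bn(1-2\epsilon)+1$. Along a sequence of codes achieving $R$, we thus have $N\to\infty$ and
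\begin{equation}
\limsup \E r/N\le 2-R.\label{eq:fano}
\end{equation}

Divide the channel uses into consecutive \emph{windows} of length $b$, the last of which may be shorter. Let $P^{(j)}$ be the conditional law of the symbols $Z_t$ in window $j$, given all earlier symbols.

\begin{prop}\label{prop:rigid}
Let $b,n,N\ge1$, and let the tables be independent and uniform. Every deterministic code over noiseless binary links, with or without an input constraint, satisfies
\begin{equation}
\sum_j\E\,\delta\big(P^{(j)}\big)\lesssim r+1.\label{eq:rigid}
\end{equation}
\end{prop}

\noindent This bound should be compared with the entropy bound
\begin{equation}
\sum_j\E\,K\big(P^{(j)}\big)=2N-H(Z^N)\le r.\label{eq:entropy}
\end{equation}
For $b=1$, (\ref{eq:entropy}) allows an average bias of order $\sqrt{r/N}$, which is what shaping exploits. Proposition~\ref{prop:rigid} allows only order $r/N$.

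The reason is as follows. In an efficient simulation the nodes must work on the same round at almost all times. A round is then carried by a channel word of probability close to $4^{-b}$, whose uniform probability is an integer power of 4. The ratio of the two is either close to 1 or far from 1, and in the latter case relative entropy is no smaller, in order, than total variation. The main difficulty is that a little information leaked about later rounds can bias them by the square root of that amount. The proof, in Appendix~\ref{app:rigid}, shows that the cumulative effect of such leaks is nevertheless linear.

\begin{prop}\label{prop:conv}
For all $\U\ge1$ and $b\ge1$,
\begin{equation}
2-C(\U,b)\gtrsim \frac1{\U^2}+\frac1{\U L}.
\end{equation}
\end{prop}

\noindent The proof, in Appendix~\ref{app:conv}, shows that confining the energy requires an average bias of order $1/\U$, and then applies (\ref{eq:rigid}) and (\ref{eq:entropy}).

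\section{Comparison of the Bounds and Energy Losses}

\subsection{The Rate Loss}

Propositions~\ref{prop:ach} and \ref{prop:conv} together give the main result.

\begin{thm}\label{thm:main}
For all $\U\ge1$ and $b\ge1$, the interactive capacity of the noiseless two-way channel with energy exchange, with common randomness and vanishing error probability, satisfies
\begin{equation}
2-C(\U,b)\asymp\frac{1}{\U^{2}}+\frac{1}{\U\min\{b,\sqrt{b\log(2+\U^{2}/b)}\}}.
\end{equation}
\end{thm}

\noindent There are three regimes:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c}
Bits per round & Order of the rate loss\\\hline
$1\le b\le\log\U$ & $1/(b\U)$\\
$\log\U\le b\le\U^2$ & $1\big/\big(\U\sqrt{b\log(2+\U^2/b)}\big)$\\
$b\ge\U^2$ & $1/\U^2$
\end{tabular}
\end{center}

The last line also holds for independent messages. Indeed, these correspond to tables that depend only on the round number, and the bound $1/\U^2$ in Appendix~\ref{app:conv} uses only (\ref{eq:entropy}). A rate loss $\theta$ therefore requires of order $\theta^{-1/2}$ energy units for messages, and of order $\theta^{-1}$ for a bit-by-bit conversation. In the latter case no code improves on the loss in (\ref{eq:stuff}) by more than a constant factor.

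\subsection{Energy Losses and General Constraints}

The last conclusion is not specific to the lossless model. Let $b=1$, let the links be noiseless, and let the system have a state in a finite set, known to both nodes. In state $u$, each node has a nonempty set of allowed symbols. After $z=(x,y)$ is sent, the next state is drawn from a law $W(\cdot|u,z)$. We assume that the system is \emph{communicating}, that is, every state can be reached from every other with positive probability by allowed inputs. Let $C$ be its interactive capacity.

Consider variables $\alpha(u)\ge0$ and $\beta(u,z)\ge0$, which represent the frequencies of data and of stuffed channel uses. Put $\phi(u,z)=\alpha(u)/4+\beta(u,z)$. Let $\eta^*$ be the minimum of $\sum_{u,z}\beta(u,z)$ subject to $\phi(u,z)=0$ whenever $z$ is not allowed in state $u$, and to
\begin{equation}
\sum_{u,z}\phi(u,z)=1,\qquad \sum_z\phi(u',z)=\sum_{u,z}\phi(u,z)W(u'|u,z)\quad\text{for all }u'.\label{eq:lp}
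\end{equation}

\begin{prop}\label{prop:lp}
For every such system, $\eta^*\lesssim 2-C\le2\eta^*$. The implied constant does not depend on the system or on its number of states.
\end{prop}

\noindent The proof is in Appendix~\ref{app:lp}. The lower bound on $2-C$ remains valid if the nodes know only part of the state, such as their own battery.

As an example, let the batteries be finite. Suppose that a received ``1'' fails to be stored with probability $p_l<1$, and that on receiving a ``0'' a node harvests a unit from the environment with probability $p_r$, where $0<p_r<p_l$. By energy balance, the fraction of ones is at most $p_r/(p_l+p_r)=\frac12-\theta$, say. Masked data have a fraction $\frac12$ of ones, so $\eta^*\ge2\theta$. The rate loss is thus at least of order $\theta$, however large the batteries are. The corresponding entropy bound, $2H(\frac12-\theta)$, lies only $O(\theta^2)$ below 2.

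\section{Conclusion}

The gain from adapting a code to the energy state depends on how far ahead the data are known. For the noiseless two-way channel with energy exchange, we have determined the order of the rate loss at every message length. For bit-by-bit conversations, shaping offers at most a constant-factor improvement over stuffing, for all the finite-state constraints considered above. The exact constants remain open, as do the cases of noisy links and of deterministic zero-error simulation.

\appendices

\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}

We may assume that $\U$ exceeds a large absolute constant, since otherwise the claim follows from $C(\U,b)\ge0$.

\subsubsection{Code construction}

The nodes first move to the state $\lfloor\U/2\rfloor$, which takes at most $\U$ channel uses. From then on, each node tracks the running sum $\Lambda$ of its own symbols, counting ``1'' as $+1$ and ``0'' as $-1$. Let $\Gamma=\U/12$. If both running sums stay within $\pm(5\Gamma+1)$, neither battery is ever empty.

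For a binary word $w$, let $d(w)$ be its sum under the same convention. Call $w$ \emph{wild} if one of its partial sums exceeds $\Gamma$ in absolute value, and \emph{tame} otherwise. By Hoeffding's maximal inequality, the fraction of wild words of length $k$ is at most $2e^{-\Gamma^2/(2k)}$.

Let $b_0=\lfloor\Gamma^2/c_1\rfloor$, where $c_1$ is a large absolute constant. For each $k\le b_0$, at most half of the words are wild. We can therefore fix an injection $\iota$ from wild words to tame words that commutes with complementation. We also fix a threshold $\ell>0$, to be chosen below.

\subsubsection{Encoding}

Each masked letter is cut into $\lceil b/b_0\rceil$ pieces of length at most $b_0$. The two nodes send their pieces simultaneously. A wild piece is first replaced by its image under $\iota$. Call the resulting tame word $\tilde w$.

The node \emph{steers} if $|\Lambda|>3\Gamma$, or if $|\Lambda|>\Gamma$ and $|d(\tilde w)|\ge\ell$. When it steers and $d(\tilde w)\Lambda>0$, it sends the complement of $\tilde w$. In every other case it sends $\tilde w$.

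A piece is \emph{flagged} if the node steers or if the word sent is in the image of $\iota$. If either piece is flagged, four further channel uses follow. In them each node reports whether it applied $\iota$ and whether it complemented, sending each of these two bits as 01 or 10.

By induction, $|\Lambda|\le4\Gamma$ between pieces. Hence $|\Lambda|\le5\Gamma+1$ at all times, and the energy constraint holds.

\subsubsection{Decoding}

The receiver knows $\Lambda$. Both $|d(\cdot)|$ and the image of $\iota$ are invariant under complementation, so both nodes know which pieces are flagged. A piece that is not flagged was sent unchanged, and a flagged piece is recovered from the two reported bits.

\subsubsection{Analysis}

If $b>b_0$, a round takes at most $b+4\lceil b/b_0\rceil\le b(1+8/b_0)$ channel uses. The loss is then $O(1/\U^2)$.

Now let $b\le b_0$, and put $y=\Gamma/\sqrt b\ge\sqrt{c_1}$. We use the standard binomial estimate that, for an absolute constant $a$, a uniform word of length $b$ satisfies $\Pr[|d(w)|\ge x]\ge e^{-a(1+x^2/b)}$ for all $0\le x\le b$. Choose
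\[
\ell=\min\Big\{b,\sqrt{b\ln y/(2a)}\Big\},\qquad\text{so that}\qquad\ell\asymp L\ge\sqrt b .
\]
The law of $\tilde w$ is invariant under complementation, and it gives every tame word a probability between $2^{-b}$ and $2^{1-b}$. Hence $\E\, d(\tilde w)^2\le2b$ and, if $c_1$ is large enough,
\[
p:=\Pr[|d(\tilde w)|\ge\ell]\ge e^{-a}y^{-1/2}-2e^{-y^2/2}\gtrsim y^{-1/2}.
\]

The increment of $\Lambda$ in one round has conditional second moment at most $2b$. Its conditional mean is zero when $|\Lambda|\le\Gamma$. When $|\Lambda|>\Gamma$, the mean points towards zero and has magnitude at least $p\ell$. Let $I_1$ and $I_3$ be the indicators of $|\Lambda|>\Gamma$ and of $|\Lambda|>3\Gamma$. The functions $\Lambda^2$ and $(|\Lambda|-2\Gamma)_+^2$ have second derivative at most 2, and the latter stays at zero for one round if $|\Lambda|\le\Gamma$. Their conditional expected increments are therefore at most
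\[
2b-2\Gamma p\ell\, I_1\qquad\text{and}\qquad 2b\,I_1-2\Gamma p\ell\, I_3,
\]
respectively. Both functions are bounded. By Azuma's inequality, with probability tending to one, the frequencies $\pi_1$ and $\pi_3$ of the two events over $n$ rounds satisfy
\[
\pi_1\le\frac b{\Gamma p\ell}+o(1),\qquad\pi_3\le\Big(\frac b{\Gamma p\ell}\Big)^2+o(1).
\]

The frequency of flagged pieces is then at most $p\pi_1+\pi_3+4e^{-y^2/2}+o(1)$. Each of the three terms is $O(b/(\Gamma\ell))+o(1)$. For the second term, this holds because $b/(\Gamma p^2\ell)\lesssim\sqrt b/\ell\lesssim1$. For the third, it holds because $b/(\Gamma\ell)\gtrsim1/(y\sqrt{\ln y})$.

Thus, for all tables, the conversation ends within $N=nb(1+O(1/(\U L)))+o(n)$ channel uses with probability tending to one. The nodes send zeros if it ends early, and they stop at time $N$ in any case. This concludes the proof.

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

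For a vertex $v$, let $A_v$ be the set of tables $F$ that agree with the letters of Node 1 along the path to $v$. Define $B_v$ in the same way for Node 2. We also write $v$ for the event that $v$ is a prefix of $S$; this event is $A_v\times B_v$. Let $F_v$ and $G_v$ be the restrictions of the tables to the subtree rooted at $v$.

The symbols $P_t,\E_t,H_t,I_t$ refer to conditioning on the realized value of $Z^t$, and in them $X,Y$ stand for $X_{t+1},Y_{t+1}$. Under $P_t$ the tables are independent, with laws $\mu_t$ and $\nu_t$; moreover $X$ is a function of $F$, and $Y$ is a function of $G$. Independence is preserved by conditioning on a vertex or on $S$. Let $\mu_t^v$ be the law of $F_v$ given $Z^t$ and $A_v$, and define $\nu_t^v$ similarly. Terms multiplied by a zero probability are omitted.

\subsubsection{The cost of a channel use}

For a non-root vertex $w$ with parent $w^-$, let $E_w=A_w\times(B_{w^-}\setminus B_w)$. On this event the transcript misses $w$ only because of the last letter of Node 2. Define
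\begin{align*}
\Psi_t(w)&=P_t(E_w)K(\mu_t^w),\\
J_t(w)&=\mu_t(A_w)\,I_t(X;F_w|A_w),\\
\omega_t&=\sum_w\nu_t(B_{w^-}\setminus B_w)J_t(w).
\end{align*}
The definition of $J_t$ applies to the root as well. Define $\Psi'_t$ and $\omega'_t$ by exchanging the nodes. The \emph{cost} at time $t\in[0,N-1]$ is
\[
c_t=2-I_t(X;S)-I_t(Y;S)+\omega_t+\omega_t',
\]
and we put $c_N=0$.

\begin{lem}\label{lem:cost}
Each $\Psi_t(w)$ is a nonnegative submartingale, and $\sum_w\E\Psi_N(w)\le r$. Moreover, $\omega_t\ge\nu_t(B_v^c)J_t(v)$ for every vertex $v$. The same statements hold with the nodes exchanged, and $\E\sum_tc_t\le3r$.
\end{lem}

\begin{IEEEproof}
We have $\Psi_0(w)=0$ and
\[
\E_t\Psi_{t+1}(w)-\Psi_t(w)=P_t(E_w)I_t(Z_{t+1};F_w|E_w)=\nu_t(B_{w^-}\setminus B_w)J_t(w).
\]
This gives the submartingale property, and $\E\sum_t\omega_t=\sum_w\E\Psi_N(w)$.

The transcript $S$ determines which events $E_w$ occur. The corresponding subtrees are disjoint and avoid the path of $S$. Given $S$, the restrictions $F_w$ to these subtrees are thus independent and uniform. Therefore
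\[
\sum_w\E\Psi_N(w)=\sum_wP(E_w)I(F_w;Z^N|E_w)\le\sum_wP(E_w)I(F_w;Z^N|S,E_w)\le I(F;Z^N|S)\le H(Z^N|S)\le r.
\]
Since $X$ and $Y$ are independent under $P_t$, both with and without conditioning on $S$, we have $I_t(X;S)+I_t(Y;S)=I_t(Z_{t+1};S)$. The first three terms of $c_t$ therefore have expected sum $r$, and $\E\sum_tc_t\le3r$.

Finally, let $w$ be a non-root prefix of $v$. Given $A_w$, both the event $A_v$ and the table $F_v$ are determined by $F_w$. The chain rule gives $J_t(w)\ge J_t(v)$. As $w$ ranges over these prefixes, the sets $B_{w^-}\setminus B_w$ partition $B_v^c$. This proves the bound on $\omega_t$.
\end{IEEEproof}

\subsubsection{Channel uses of small cost}

Let $V_t$ be the deepest vertex with $P_t(V_t)\ge0.99$. It is unique, since the vertices with this property form a chain.

\begin{lem}\label{lem:cheap}
There is an absolute constant $c_0>0$ such that the following holds whenever $t<N$ and $c_t\le c_0$. The vertex $v=V_t$ is not a leaf. If $p$ and $q$ are the laws of $F(v)$ and $G(v)$ under $P_t(\cdot|v)$, then
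\begin{enumerate}
\item[(a)] $1-P_t(v)\le2c_t$;
\item[(b)] $H_t(Z_{t+1}|v,F(v),G(v))\lesssim c_t$;
\item[(c)] $\max p\le3/4$, $\max q\le3/4$, and $I_t(X;F(v)|v)\ge0.8$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Take $c_0\le0.001$. We have
\[
1-c_t\le I_t(X;S)\le H(0.01)+0.01+I_t(X;S|v),
\]
so $I_t(X;S|v)\ge0.9$. Given $v$, the transcript is a function of $(F_v,G_v)$, and $G$ is independent of $F$. Hence $I_t(X;F_v|A_v)\ge I_t(X;S|v)\ge0.9$. In particular, $v$ is not a leaf and $J_t(v)\ge1/2$. Lemma~\ref{lem:cost} gives $\nu_t(B_v^c)\le2\omega_t$, and symmetrically $\mu_t(A_v^c)\le2\omega'_t$. This proves (a).

No child of $v$ has probability $0.99$ or more, while $P_t(v)\ge0.998$. Thus one of $\max p$ and $\max q$ is at most $0.996$. Suppose that it is $\max q$. Keeping only the children of $v$ in the sum that defines $\omega_t$, we get
\[
\omega_t\ge P_t(v)\sum_{x,y}p(x)(1-q(y))I_t(X;F_{vxy}|A_{vxy})\ge0.004\,P_t(v)\,I_t(X;S|v,F(v),G(v)).
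\]
Also $P_t(v)H_t(X|v,S)\le H_t(X|S)\le c_t$. Adding the two bounds yields
\[
H_t(X|v,F(v))=H_t(X|v,F(v),G(v))\lesssim c_t.
\]

Since $H_t(X|v)\ge0.9$, we obtain $I_t(X;F(v)|v)\ge0.8$ for small $c_0$. If some $p(x)$ exceeded $3/4$, then for small $c_0$ one value of $X$ would have probability above $0.74$ given $v$. This is impossible, because $H(0.74)<0.9$. Hence $\max p\le3/4$. The argument can now be repeated with the nodes exchanged, which completes (b) and (c).
\end{IEEEproof}

\subsubsection{Epochs}

Call a time $t<N$ \emph{cheap} if $c_t\le c_0$, and give it the \emph{label} $V_t$. Times following a history of probability zero are declared not cheap. We partition $[0,N-1]$ into \emph{epochs}. Each time that is not cheap is an epoch by itself. Each maximal run of cheap times with a common label is a \emph{cheap epoch}.

An epoch $e$ occupies the times $[\sigma,\rho-1]$, where $\sigma$ and $\rho$ are stopping times. Its \emph{word} is $W_e=(Z_{\sigma+1},\ldots,Z_\rho)$. Given $Z^\sigma$, the word ranges over a complete prefix-free set, on which $Q(\z)=4^{-|\z|}$ is a probability law.

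A cheap epoch with label $v$ is called
\begin{itemize}
\item \emph{primary}, if no earlier epoch has label $v$;
\item \emph{overturned}, if $P_t(v)\le9/16$ at some time $t\ge\sigma$;
\item \emph{proper}, if it is followed by a cheap epoch whose label is a child of $v$.
\end{itemize}
By Lemma~\ref{lem:cheap}(c), we have the following fact:
\begin{equation}
\text{at a cheap time with label $w$, every vertex that is not a prefix of $w$ has probability at most $9/16$.}\label{eq:fact}
\end{equation}

The expected number of epochs that are not cheap is at most $3r/c_0$. By Lemma~\ref{lem:cheap}(a) and the maximal inequality for the martingale $1-P_t(v)$, a cheap epoch is overturned with conditional probability $O(c_\sigma)$. So the expected number of overturned epochs is $O(r)$.

Now consider a cheap epoch that is not primary, and let $e$ be the last earlier epoch with the same label $v$. If epoch $e+1$ is cheap, its label $w$ differs from $v$. By (\ref{eq:fact}), $e$ is overturned if $v$ is not a prefix of $w$. Otherwise $e+1$ is overturned when the label returns to $v$. Distinct non-primary epochs give distinct $e$, and hence
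\begin{equation}
\E\,\#\{\text{epochs that are not primary}\}\lesssim r.\label{eq:nonprimary}
\end{equation}

Next, fix a primary epoch $e$ with label $v$, and condition on $Z^\sigma$. Let $\tilde P=P_\sigma(\cdot|v)$, with expectation $\tilde\E$ and entropy $\tilde H$. Then $\tilde P\le2P_\sigma$, and the two laws are within total variation $2c_\sigma$. Under $\tilde P$, the pair $s=(F(v),G(v))$ has a product law $p\times q$. Define
\begin{align*}
\delta_e&=\delta(p)+\delta(q), &
\kappa_e&=\sum_{x,y}\big[p(x)K(\mu_\sigma^{vxy})+q(y)K(\nu_\sigma^{vxy})\big],\\
h_e&=\tilde H(W_e|s), &
g_e&=\E_\sigma\sum_{t=\sigma}^{\rho}c_t,\\
\pi_e&=P_\sigma(e\text{ is not proper}).
\end{align*}
We claim that
\begin{equation}
\E\sum_{e\text{ primary}}(g_e+h_e+\kappa_e+\pi_e)\lesssim r+1.\label{eq:budget}
\end{equation}

For $g_e$, this follows from Lemma~\ref{lem:cost}. The chain rule, Lemma~\ref{lem:cheap}(b) and $\tilde P\le2P_\sigma$ give $h_e\lesssim g_e$.

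For $\kappa_e$, Lemma~\ref{lem:cheap}(c) gives $\kappa_e\lesssim\sum_w(\Psi_\sigma(w)+\Psi'_\sigma(w))$, where $w$ ranges over the children of $v$. Each vertex labels at most one primary epoch. Optional stopping and Lemma~\ref{lem:cost} therefore bound the expected sum of the $\kappa_e$ by $O(r)$.

For $\pi_e$, first note that for each value $s'$ of $s$,
\begin{equation}
\bar K_{s'}:=\tilde\E\big[K(\mu_\rho^{vs})\,\big|\,s=s'\big]\le K(\mu_\sigma^{vs'})+\tilde H(W_e|s=s'),\label{eq:kbar}
\end{equation}
since the expected increase of relative entropy is the mutual information with $W_e$. Thus $\tilde\E\bar K_s\le\kappa_e+h_e$. By (\ref{eq:fact}), an epoch that is not proper is the last one, or precedes an epoch that is not cheap, or is overturned, or is followed by a label at least two levels below $v$. The first three cases occur $O(r+1)$ times in expectation.

In the fourth case, let $vs'$ be the child of $v$ on the way to the new label. Given $Z^\rho$, we have $s=s'$ with $\tilde P$-probability at least $0.99$. Given $vs'$ in addition, one value of $F(vs')$ has probability at least $0.99$, so that $K(\mu_\rho^{vs'})\ge0.49^2$. By Markov's inequality, this case has $P_\sigma$-probability $O(\kappa_e+h_e+c_\sigma)$. This proves (\ref{eq:budget}).

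\subsubsection{The current letters are nearly uniform}

We now show that
\begin{equation}
\E\sum_{e\text{ primary}}\delta_e\lesssim r+1.\label{eq:letters}
\end{equation}

Let $m$ be a law on the tables of Node 1 in some subtree. Starting at the root of the subtree, run a table drawn from $m$ against independent uniform letters of Node 2. For $k\ge0$, let $\Phi_k(m)$ be the expected value of $\delta$ for the conditional law of the $(k+1)$th letter of Node 1, given the first $k$ rounds. Put $\Phi_k(m)=0$ if the subtree has no such round, and let $\Phi=\sum_k\Phi_k$. The same definitions apply to Node 2.

When written in terms of joint probabilities, $\Phi_k$ is a nonnegative combination of absolute values of linear functions of $m$. It therefore extends to a seminorm, which is at most 1 on probability laws.

Let $p$ be the law of the root entry, and let $m^{xy}$ be the law on the subtree $xy$ given that the root entry is $x$. Then
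\begin{equation}
\Phi_0(m)=\delta(p),\qquad\Phi_{k+1}(m)=2^{-b}\sum_{x,y}p(x)\Phi_k(m^{xy}).\label{eq:rec}
\end{equation}
These subtrees are disjoint, so $\sum_{x,y}p(x)K(m^{xy})\le K(m)$. Pinsker's inequality, Jensen's inequality and induction on $k$ now give
\begin{equation}
\Phi_k(m)\le\sqrt{2^{-k}K(m)},\qquad\Phi(m)\le4\sqrt{K(m)}.\label{eq:decay}
\end{equation}

Return to a primary epoch $e$. By (\ref{eq:decay}), the function $\varphi(y)=\sum_xp(x)\Phi(\mu_\sigma^{vxy})$ takes values in $[0,4\sqrt{\kappa_e}]$. By (\ref{eq:rec}), its uniform average is $\Phi(\mu_\sigma^v)-\delta(p)$. Therefore
\begin{equation}
\tilde\E\,\Phi(\mu_\sigma^{vs})=\sum_yq(y)\varphi(y)\le\Phi(\mu_\sigma^v)-\delta(p)+4\delta(q)\sqrt{\kappa_e}\le\Phi(\mu_\sigma^v)-\delta(p)+\tfrac12\delta(q)+8\kappa_e.\label{eq:descend}
\end{equation}

It remains to account for the effect of observing $W_e$. Fix a value $s'$ of $s$. Let $\z(s')$ be the most likely value of $W_e$ given $s=s'$, and let $1-\eta$ be its probability. The law $\mu_\sigma^{vs'}$ is the average of the laws $\mu_\rho^{vs'}$ over $W_e$.

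By the triangle inequality, the word $\z(s')$ contributes at most $\Phi_k(\mu_\sigma^{vs'})+\eta$ to $\tilde\E[\Phi_k(\mu_\rho^{vs})|s=s']$. The other words contribute at most $\eta$. By (\ref{eq:decay}), the same expectation is also at most $\sqrt{2^{-k}\bar K_{s'}}$. If $\eta>0$, we use the first bound for $k<\lceil2\log(1/\eta)\rceil$ and the second bound for all other $k$. This gives
\[
\tilde\E[\Phi(\mu_\rho^{vs})|s=s']-\Phi(\mu_\sigma^{vs'})\le2\eta\lceil2\log(1/\eta)\rceil+4\eta\sqrt{\bar K_{s'}}\lesssim\eta\log(2/\eta)+\bar K_{s'}.
\]
If $\eta=0$, the left side is zero. Moreover, $\eta\log(2/\eta)\lesssim\tilde H(W_e|s=s')$, because this entropy is at least $H(\eta)$ for $\eta\le1/2$ and at least 1 otherwise.

We average over $s'$, use (\ref{eq:kbar}) and (\ref{eq:descend}), and add the corresponding inequality for Node 2. The result is
\begin{equation}
\tilde\E\big[\Phi(\mu_\rho^{vs})+\Phi(\nu_\rho^{vs})\big]\le\Phi(\mu_\sigma^v)+\Phi(\nu_\sigma^v)-\tfrac12\delta_e+O(\kappa_e+h_e).\label{eq:step}
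\end{equation}

For each primary epoch, let $\Theta_e=P_\sigma(v)[\Phi(\mu_\sigma^v)+\Phi(\nu_\sigma^v)]$. The bound on $\varphi$ shows that $\Theta_e\lesssim1+\kappa_e$. Say that $e$ is \emph{linked} if it is proper and $e+1$ is primary. In that case the label of $e+1$ is a child of $v$, and so
\[
\Theta_{e+1}\le\E_\rho\big[\mathbf 1_v\big(\Phi(\mu_\rho^{vs})+\Phi(\nu_\rho^{vs})\big)\big].
\]
Multiplying (\ref{eq:step}) by $P_\sigma(v)\ge0.99$ thus yields
\[
\E_\sigma\big[\Theta_{e+1}\mathbf 1\{e\text{ linked}\}\big]\le\Theta_e-0.49\,\delta_e+O(\kappa_e+h_e).
\]

Sum this inequality over the primary epochs and take expectations. The terms $\Theta_e$ cancel, except for the primary epochs that do not follow a linked primary epoch. By (\ref{eq:nonprimary}) and (\ref{eq:budget}), there are $O(r+1)$ of these in expectation. Each contributes $O(1+\kappa_e)$, and (\ref{eq:letters}) follows.

\subsubsection{The words are nearly uniform}

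For any epoch, let $P$ be the law of $W_e$ given $Z^\sigma$, and let $T_e$ be its total variation distance from $Q$. We show that
\begin{equation}
\E\sum_e\big[T_e+P(|W_e|\ne b)\big]\lesssim r+1.\label{eq:words}
\end{equation}
By (\ref{eq:nonprimary}), it suffices to consider primary epochs.

If $e$ is proper, write the next label as $v\hat s(W_e)$. Otherwise give $\hat s(W_e)$ any fixed value. Lemma~\ref{lem:cheap}(a) at time $\rho$ gives $\tilde P(s\ne\hat s(W_e))\le2\pi_e+4g_e$. Also $\tilde P(W_e\ne\z(s))\le h_e$.

Let $\mathcal G$ be the set of values $s'$ of positive probability with $\hat s(\z(s'))=s'$. The map $\z(\cdot)$ is injective on $\mathcal G$, and $\tilde P(s\notin\mathcal G)\le h_e+2\pi_e+4g_e$. Let $P^*$ be the measure that gives mass $4^{-b}$ to each word in $\z(\mathcal G)$ and no mass to any other word. We pass from $P$ to $P^*$ by conditioning on $v$, replacing $W_e$ by $\z(s)$, restricting to $\mathcal G$, and replacing $p\times q$ by the uniform law. These four steps give
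\begin{equation}
\sum_\z|P(\z)-P^*(\z)|\lesssim g_e+h_e+\pi_e+\delta_e.\label{eq:pstar}
\end{equation}
Since relative entropy dominates the squared Hellinger distance, we also have
\begin{equation}
\sum_\z\Big(\sqrt{P(\z)}-\sqrt{Q(\z)}\Big)^2\le D(P\|Q)=\E_\sigma\sum_{t=\sigma}^{\rho-1}\big(2-H_t(Z_{t+1})\big)\le g_e.\label{eq:hell}
\end{equation}

If $P^*(\z)=Q(\z)$, then $|\z|=b$ and $|P-Q|=|P-P^*|$ at $\z$. Otherwise one of $P^*(\z)$ and $Q(\z)$ is at most a quarter of the other. At such a word,
\[
P^*+Q\le5\big(\sqrt{P^*}-\sqrt Q\big)^2\le10|P-P^*|+10\big(\sqrt P-\sqrt Q\big)^2,
\]
and so $P+Q\le11|P-P^*|+10(\sqrt P-\sqrt Q)^2$. Summing over the words and using (\ref{eq:pstar}) and (\ref{eq:hell}), we get
\[
T_e+P(|W_e|\ne b)\lesssim g_e+h_e+\pi_e+\delta_e.
\]
Now (\ref{eq:words}) follows from (\ref{eq:budget}) and (\ref{eq:letters}).

\subsubsection{From epochs to windows}

At each time of a cheap epoch with label $v$, the quantity $P_t(v)H_t(F(v)|v)\in[0,b]$ has expected decrease
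\[
P_t(v)I_t(Z_{t+1};F(v)|v)\ge0.79,
\]
by Lemma~\ref{lem:cheap}(c). From any time within an epoch, the expected remaining length is therefore at most $2b$.

Cut the channel sequence into \emph{segments} at all window boundaries and all epoch boundaries. Given its past, each segment has a total variation distance from the law $4^{-|\z|}$ on its possible values. By coupling one segment at a time, $\sum_j\E\,\delta(P^{(j)})$ is at most the expected sum of these distances.

The first segment of epoch $e$ contributes at most $T_e$. The second contributes at most $2T_e$ in expectation, since the average distance between two conditional laws is at most twice the distance between the joint laws. Further segments exist only if $|W_e|>b$, and there are then at most $1+(|W_e|-b)/b$ of them. Their expected number is thus at most $3P(|W_e|>b)$, and each contributes at most 1. Inequality (\ref{eq:words}) now gives (\ref{eq:rigid}). This concludes the proof.

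\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

Take a sequence of codes achieving $R$. In each code, fix a value of $\Omega$ for which $r\le\E r$. By (\ref{eq:fano}), $\limsup r/N\le2-R$. Let $\xi_t=Y_t-X_t$ and
\[
\gamma_t=\frac{(\U-2u_{t-1})\xi_t+\frac12-\xi_t^2}{\U+1}.
\]
On sequences that violate the energy constraint, we clip $u_{t-1}$ to $[0,\U]$ in this definition. Then $|\gamma_t|\le1$, and the $\gamma_t$ are martingale differences under the uniform law $Q$ on $Z^N$. Under the code, telescoping $(u_t-\U/2)^2$ gives
\begin{equation}
\sum_t\gamma_t\ge\frac{N/2-\U^2/4}{\U+1}.\label{eq:drift}
\end{equation}
We bound the expectation of the left side in three ways.

First, $\E[\gamma_t|Z^{t-1}]\le2\delta(P_{Z_t|Z^{t-1}})$. By the Pinsker and Cauchy--Schwarz inequalities and (\ref{eq:entropy}), $\E\sum_t\gamma_t\le2\sqrt{Nr}$. Hence $2-R\gtrsim1/\U^2$.

Second, let $m_j$ be the sum of the $\gamma_t$ in window $j$. Its conditional mean is at most $2b\,\delta(P^{(j)})$. Proposition~\ref{prop:rigid} gives $\E\sum_t\gamma_t\lesssim b(r+1)$, and hence $2-R\gtrsim1/(b\U)$.

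Third, let $\lambda\ge2$ and $\zeta=(|m_j|/\sqrt b-\lambda)_+$, and condition on the past of window $j$. Azuma's inequality gives $Q(|m_j|\ge x\sqrt b)\le2e^{-x^2/2}$. Therefore
\[
\E_Q\zeta\le\E_Q(e^\zeta-1)\le\int_0^\infty2e^{x-(\lambda+x)^2/2}\,dx\le2e^{-\lambda^2/2}.
\]
The variational formula for relative entropy gives $\E_{P^{(j)}}\zeta\le K(P^{(j)})+\E_Q(e^\zeta-1)$. Truncating $m_j$ at $\pm\lambda\sqrt b$ and using $\E_Qm_j=0$, we obtain
\[
\E_{P^{(j)}}m_j\le\sqrt b\,\Big(2\lambda\,\delta(P^{(j)})+K(P^{(j)})+4e^{-\lambda^2/2}\Big).
\]
Summing over the windows with (\ref{eq:rigid}) and (\ref{eq:entropy}) yields
\[
\E\sum_t\gamma_t\le O\big(\lambda\sqrt b\,(r+1)\big)+4\lceil N/b\rceil\sqrt b\,e^{-\lambda^2/2}.
\]
Choose $\lambda^2=2\ln(8+16(\U+1)/\sqrt b)$, so that $\lambda^2\lesssim\log(2+\U^2/b)$. As $N\to\infty$, the last term is at most half of the right side of (\ref{eq:drift}). Hence
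\[
2-R\gtrsim\frac1{\U\sqrt{b\log(2+\U^2/b)}}.
\]
The largest of the three bounds is at least a constant times $1/\U^2+1/(\U L)$. This concludes the proof.

\section{Proof of Proposition~\ref{prop:lp}}\label{app:lp}

\subsubsection{Achievability}

Take an optimal solution, and let $\phi(u)=\sum_z\phi(u,z)$. In a state with $\phi(u)>0$, the nodes use their common randomness to send masked data with probability $\alpha(u)/\phi(u)$, or the stuffed pair $z$ with probability $\beta(u,z)/\phi(u)$.

By (\ref{eq:lp}), $\phi(u)$ is a stationary law of the resulting chain. Some recurrent class therefore has a stuffed fraction of at most $\eta^*$. Since the system is communicating, the nodes can reach this class in an almost surely finite time by stuffing. The ergodic theorem then gives $C\ge2(1-\eta^*)$.

\subsubsection{Converse}

Realize the state transitions by independent random maps, one for each channel use, and include these maps in $\Omega$ for the purpose of the analysis. Given $\Omega$, the state $u_t$ is a function of $Z^t$, and the code is deterministic. Proposition~\ref{prop:rigid} and (\ref{eq:fano}) thus apply. For uniform tables, define
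\[
\phi(u,z)=\frac1N\sum_{t=1}^N\Pr[u_{t-1}=u,Z_t=z],\qquad\alpha(u)=4\min_z\phi(u,z),\qquad\beta=\phi-\alpha/4.
\]

The actual encoders do not see future transitions. These variables therefore satisfy the constraints of the linear program, up to an error of at most $1/N$ in each balance equation. Any law $P$ on four points satisfies $1-4\min_zP(z)\le4\delta(P)$. By the convexity of $\delta$,
\[
\sum_{u,z}\beta(u,z)\le\frac4N\sum_{t=1}^N\E\,\delta\big(P_{Z_t|Z^{t-1},\Omega}\big)\lesssim\frac{\E r+1}N.
\]
Along a sequence of codes achieving $R$, any limit point of $(\alpha,\beta)$ is feasible. Hence $\eta^*\lesssim2-R$. This concludes the proof.

\end{document}
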